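# Cover cascades for the single-source capacitated facility location problem with customer preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Büsing, Leitner and Wrede derived cover-based inequalities for the *single-source capacitated facility location problem with customer preferences (SSCFLPCP)*. Each of them uses the capacity of one facility. We introduce *cascade inequalities*, which pass from one overloaded facility to the next. We prove that they are exactly the valid inequalities that have the form of a cover inequality, with complemented variables allowed. In particular, they contain the earlier family RemOBO.

For strict preferences and $n$ facilities, a set of cascade inequalities computable in polynomial time reduces the integrality gap to at most $n$. This is tight up to a constant factor. In contrast, all inequalities that use a single capacity can together leave a gap of $2^{\Omega(n)}$.

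We then answer an open question by showing that five of the earlier families are strongly NP-hard to separate at extreme points. For polynomially bounded demands, four of them are nevertheless implied by a linear program of polynomial size. For the fifth, RemOBO, no such program exists, even with unit demands.

**Keywords:** facility location, customer preferences, valid inequalities, integrality gap, extended formulations

## 1 Introduction

In classical facility location problems, a planner opens facilities and also assigns the customers. In the SSCFLPCP, every customer goes to a most preferred open facility, and the resulting loads must respect the capacities. Closing one facility can therefore overload a second one. If the second facility closes too, its customers may overload a third.

Büsing, Leitner and Wrede (2025) capture one step of this process by *implied-demand covers*. They strengthen the resulting cover inequalities several times and arrive at the family **RemOBO** (their Theorem 6). They also prove that finding a minimum implied-demand cover is strongly NP-complete (their Theorem 1), and that the associated separation problems are hard. Their hard points are not extreme points of the linear relaxation, and they leave that case open. We cite their results by the numbers in the preprint of 27 August 2024.

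We take the strengthening of their Theorem 6 as far as inequalities of this form allow, and we quantify the gain. Our contributions are as follows.

- We characterise all valid cover-type inequalities, for arbitrary preferences and demands. If preferences are strict or all demands are equal, every such inequality can be strengthened to a minimal one in polynomial time (Theorem 1).
- For strict preferences, we show that the new inequalities have worst-case integrality gap $\Theta(|J|)$, where $J$ is the set of facilities (Theorem 2 and Proposition 1). The earlier inequalities, including the lifted ones, can leave a gap of $2^{\Omega(|J|)}$ (Theorem 3).
- We prove strong NP-completeness of separation at extreme points, for the new family and five earlier ones. This holds even for strict preferences and unit demands (Theorem 4).
- We show that four of these five families are implied by a linear program of pseudo-polynomial size (Theorem 5). No linear program of such size comes within a certain polynomial factor of **RemOBO** in the worst case (Theorem 6).

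Section 2 reviews related work, and Section 3 fixes the notation. Section 4 introduces cascade inequalities and analyses their strength. Section 5 treats separation and extended formulations, and Section 6 concludes. The proofs of the two hardness results are in the Appendix.

## 2 Related work

Valid inequalities for the uncapacitated problem with preferences were studied by Cánovas et al. (2007) and Vasilyev et al. (2013). Domínguez and Jaime-Alcántara (2025) give formulations for the capacitated problem under other allocation rules. The closest work to ours is that of Büsing, Leitner and Wrede (2025), whose inequalities we recall in Section 3.

Closing overloaded facilities repeatedly is a known way of testing feasibility. It underlies the iterated preprocessing of Büsing, Leitner and Wrede (2025) and the tractability of feasibility under strict preferences (Büsing, Gersing and Wrede, 2024). Büsing, Engelhardt and Wrede (2025) use implications and feasibility tests in a combinatorial branch-and-bound algorithm. Our treatment of ties extends the removal of minimal Hall violators, which Gan et al. (2019) use for envy-free house allocation. We turn such closing sequences into inequalities. Our gap bound then follows from the primal–dual scheme of Bar-Yehuda and Even (1981).

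For knapsack constraints, hardness of separation at extreme points was studied by Klabjan et al. (1998) and Del Pia et al. (2021). These results concern general systems of knapsack constraints and do not apply to the extreme points of our formulation.

Bazzi et al. (2016) and Fiorini et al. (2021) obtain small extended formulations for covering inequalities from monotone circuits and formulas. Theorem 5 applies the construction of the latter paper. Theorem 6 uses the lifting theorem of Kothari et al. (2017) together with a degree bound. That bound is a simple relative of a theorem of Göös et al. (2022), and its counting step follows an idea of Göös et al. (2016). Our contribution there is the connection with **RemOBO**.

## 3 Problem definition, notation, and known inequalities

An instance has a non-empty set $I$ of customers with demands $d_i\in\mathbb N_0$ and a set $J$ of facilities with capacities $Q_j\in\mathbb N_0$. Opening costs $f_j$ and assignment costs $c_{ij}$ are non-negative. Each customer weakly orders $J$. Preferences are *strict* if there are no ties. The sets $J^<_{ij}$, $J^\le_{ij}$ and $J^>_{ij}$ contain the facilities that customer $i$ likes more than, at least as much as, and less than $j$. We use the formulation

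$$
\begin{aligned}
\min\quad&\sum_{j\in J}f_jy_j+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}&&&&\text{(1a)}\\
\text{s.t.}\quad&\sum_{j\in J}x_{ij}=1&&\forall i\in I&&\text{(1b)}\\
&\sum_{i\in I}d_ix_{ij}\le Q_jy_j&&\forall j\in J&&\text{(1c)}\\
&\sum_{a\in J^>_{ij}}x_{ia}+y_j\le1&&\forall i\in I,\ j\in J&&\text{(1d)}\\
&x_{ij}\le y_j&&\forall i\in I,\ j\in J&&\text{(1e)}\\
&x_{ij},y_j\in\{0,1\}&&\forall i\in I,\ j\in J.&&\text{(1f)}
\end{aligned}
$$

**Notation** Let $X$ be the set of feasible solutions, $P$ the linear relaxation, and $N=|I||J|+|J|$ the number of variables. The *integrality gap* of a relaxation is the optimal value of (1) divided by the value of the relaxation. In our constructions we give only the beginning of each preference list. The remaining facilities follow in any strict order.

The customers *implied* by $i$ at $j$ form the set
$$\mathcal I(i,j)=\{i\}\cup\{l\in I:J^\le_{lj}\subseteq J^<_{ij}\cup\{j\}\}.$$
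A set $I'\subseteq I$ is an *implied-demand cover* for $j$ if the total demand of $\mathcal I(I',j)=\bigcup_{i\in I'}\mathcal I(i,j)$ exceeds $Q_j$.

Let $I'$ be such a cover, partitioned into $I_1\ne\emptyset$ and $I_2$. The inequality
$$
\sum_{i\in I_1}x_{ij}\le|I_1|-1+\sum_{l\in I_2}\ \sum_{a\in J^\le_{lj}\setminus(\{j\}\cup\bigcup_{i\in I_1}J^<_{ij})}x_{la}\tag{2}
$$
is called **IC** if $I_2=\emptyset$, **RemElem** if $|I_2|=1$, and **RemAll** if $|I_1|=1$. The inequality **ImplFac** is
$$
y_j\le\sum_{a\in(\bigcup_{i\in I'}J^\le_{ij})\setminus\{j\}}y_a .\tag{3}
$$
By Corollary 4 of Büsing, Leitner and Wrede (2025), ordinary covers yield the same family (3). For an ordering $(i_1,\dots,i_r)$ of $I'$, the inequality **RemOBO** is
$$
x_{i_1j}\le\sum_{t=2}^{r}\ \sum_{a\in J^\le_{i_tj}\setminus(\{j\}\cup\bigcup_{s<t}J^<_{i_sj})}x_{i_ta}.\tag{4}
$$

We omit the extended implied-demand cover inequalities, because they are not valid in the form stated in Theorem 2 of the preprint. To see this, take $Q_j=2$, large capacities elsewhere, and five customers of unit demand whose sets $J^<_{ij}$ are $\{a,b\}$, $\{a,c\}$, $\{a\}$, $\{e\}$ and $\{e'\}$. Extending the cover $\{1,2\}$ by $\{4,5\}$ gives $x_{1j}+x_{2j}+x_{4j}+x_{5j}\le1$. This cuts off the feasible solution that opens $j$ and $a$.

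Inequalities (2)–(4) share the following form.

**Definition 1** (Cover-Type Inequality)**.** *For disjoint sets $A$ and $B$ of variables of (1), the* cover-type inequality $(A,B)$ *is*
$$
\sum_{z\in A}z\le|A|-1+\sum_{z\in B}z.\tag{5}
$$
*Its* literals *are the terms $1-z$ for $z\in A$ and $z$ for $z\in B$. A valid inequality (5) is* minimal *if deleting any variable from $A$ or $B$ makes it invalid.*

Inequality (5) says that the literals sum to at least one. A binary point violates it exactly when all literals vanish, and deleting a variable strengthens it.

## 4 Cascade inequalities

We first determine which inequalities (5) are valid. We then compare their strength with that of the known inequalities.

### 4.1 Characterisation of the valid cover-type inequalities

Fix $(A,B)$. We describe what a solution violating (5) must look like.

- It closes all facilities in $K_0=\{a:y_a\in B\}$.
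- It opens all facilities in $O=\{a:y_a\in A\text{ or }x_{ia}\in A\text{ for some }i\}$.
- It uses only *admissible* assignments $(i,a)$. These are the pairs for which $x_{ia}\notin B$ and $A$ contains no variable $x_{ik}$ with $k\ne a$.

For $K\subsetneq J$, let $T_i(K)$ be the set of most preferred facilities of customer $i$ in $J\setminus K$.

**Definition 2** (Joint Cover)**.** *A set $S\subseteq I$* fits *at $K$ if every $i\in S$ can be assigned admissibly to a facility in $T_i(K)$ so that no capacity is exceeded. A* joint cover *at $K$ is an inclusion-wise minimal set that does not fit at $K$.*

**Definition 3** (Cascade)**.** *A* cascade *is a sequence $K_0\subsetneq K_1\subsetneq\dots\subsetneq K_r$, $r\ge0$, in which*
$$K_t=K_{t-1}\cup\bigcup_{i\in S_t}T_i(K_{t-1})$$
*for a joint cover $S_t$ at $K_{t-1}$. It is* successful *if $K_r=J$ or $K_r\cap O\ne\emptyset$. We call (5) a* cascade inequality *if it has a successful cascade.*

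**Theorem 1** (**Cascade**)**.**

*(a) For arbitrary preferences and demands, a cover-type inequality is valid for $X$ if and only if it is a cascade inequality. In that case, every cascade that cannot be extended is successful.*

*(b) Suppose that preferences are strict or that all demands are equal. Given a cover-type inequality, we can find in polynomial time either a feasible solution that violates it or a minimal valid inequality that dominates it.*

*Proof.* (a) Suppose that a feasible solution with open set $F$ and assignment $\Lambda$ violates (5). We show by induction that $F\cap K_t=\emptyset$ along every cascade. This holds for $t=0$. Let $K=K_{t-1}$ and
$$S'=\{i\in S_t:T_i(K)\cap F\ne\emptyset\},$$
and assume $S'\neq\emptyset$. Since $F\subseteq J\setminus K$, each $i\in S'$ has $\Lambda(i)\in T_i(K)\cap F$, and this assignment is admissible.

By minimality of $S_t$, the proper subset $S_t\setminus S'$ fits at $K$. Its assignment uses only facilities outside $F$. The two assignments thus use disjoint sets of facilities, and together they show that $S_t$ fits. This is a contradiction. Hence $S'=\emptyset$ and $F\cap K_t=\emptyset$. Since $F$ is non-empty and contains $O$, no cascade is successful.

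Conversely, suppose that a cascade cannot be extended and is not successful. Then $K_r\ne J$ and there is no joint cover at $K_r$, so $I$ fits at $K_r$. Open $J\setminus K_r$ and use the corresponding assignment. This solution is feasible. It closes $K_0$, opens $O$, and uses only admissible pairs. If $x_{ia}\in A$, then $(i,a)$ is the only possible admissible pair for $i$, so $x_{ia}=1$. Thus all literals vanish, and (5) is invalid.

(b) With strict preferences, each $T_i(K)$ is a singleton, and testing whether a set fits amounts to adding demands. With equal demands, the test is a bipartite $b$-matching problem.

Subsets of fitting sets fit. If $I$ does not fit, we therefore obtain a joint cover by deleting customers one at a time while the set still does not fit. A cascade has at most $|J|$ steps, so part (a) decides validity in polynomial time and supplies a violating solution if there is one. For a valid inequality, we test its variables one at a time and delete each whose removal preserves validity. The result is minimal. $\square$

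Some restriction is needed in part (b) unless P = NP. The inequality with $A=B=\emptyset$ is valid exactly when the instance is infeasible, and feasibility is NP-complete in general.

For strict preferences, cascades give explicit formulas.

**Corollary 1.** *Let preferences be strict, let $K_0\subseteq J$, and let $j_1,\dots,j_r$ be distinct facilities outside $K_0$. Let $C_t$ be the set of customers whose favourite facility outside $K_0\cup\{j_1,\dots,j_{t-1}\}$ is $j_t$. Choose $W\subseteq\{1,\dots,r\}$ and $i_t\in C_t$ for $t\in W$. If $\sum_{i\in C_t}d_i>Q_{j_t}$ for all $t\notin W$, then*
$$
y_{j_r}\le\sum_{a\in K_0}y_a+\sum_{t\in W}x_{i_tj_t}\tag{6}
$$
*is valid. So is, for every customer $i$,*
$$
x_{ij_r}\le\sum_{a\in K_0\setminus J^<_{ij_r}}y_a+\sum_{t\in W}x_{i_tj_t}.\tag{7}
$$

*Proof.* A solution violating either inequality closes $K_0$ and opens $j_r$. Let $j_t$ be the first open facility of the sequence. It serves all of $C_t$. If $t\notin W$, it is overloaded. If $t\in W$, the right-hand side is at least one. $\square$

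For strict preferences, **RemOBO** is the following special case of (7). Take $K_0=J^<_{i_1j}$. Go through the other customers of the cover in order, and list the facilities that each prefers to $j$, best first and omitting repetitions. End the sequence with $j$, and let $W$ contain every index but the last.

Inequality (7) relaxes three features of this case. Customers may take turns. A customer may be implied by several others jointly. Most importantly, an intermediate facility that is overloaded contributes no term to the right-hand side.

### 4.2 Integrality gaps

We now bound the gap that remains after adding cascade inequalities.

**Theorem 2.** *Consider a feasible instance. Let $\rho=|J|$ if preferences are strict, and $\rho=|I|+|J|$ otherwise. There are at most $N$ cascade inequalities whose addition to $P$ gives an integrality gap of at most $\rho$. If preferences are strict or all demands are equal, they can be computed in polynomial time, together with a feasible solution of cost at most $\rho$ times the resulting bound.*

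*Proof.* We first show that every minimal valid inequality $(\emptyset,B)$ satisfies $\sum_{z\in B}z\le\rho$ on $X$. For $\rho=|I|+|J|$, this holds because a solution has at most that many non-zero variables.

Let preferences be strict, and take a successful cascade. It ends with $J$, since $O=\emptyset$. Each joint cover is either one customer $i$ whose current favourite $a$ has $x_{ia}\in B$, or a set of customers who overload a common favourite. Let $B'$ consist of the variables $y_a$ for $a\in K_0$ and one such variable $x_{ia}$ for each step of the first kind. Each step closes one facility, so $|B'|\le|J|$. If all variables in $B'$ were zero in a solution, then induction along the cascade would show that every facility is closed. Hence $(\emptyset,B')$ is valid, and minimality gives $B=B'$.

Now give every variable a residual cost, initially its cost in (1a). Let $B$ be the set of variables with positive residual cost. While $(\emptyset,B)$ is valid, perform the following step. Choose a minimal valid $(\emptyset,B_t)$ with $B_t\subseteq B$. The set $B_t$ is non-empty because the instance is feasible. Subtract the smallest residual cost $\lambda_t$ in $B_t$ from all residual costs in $B_t$, and update $B$. Each step shrinks $B$, so there are at most $N$ steps.

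At the end, the objective function equals
$$\sum_t\lambda_t\sum_{z\in B_t}z$$
plus a non-negative combination of the variables in $B$. Every point of $P$ that satisfies the inequalities $(\emptyset,B_t)$ therefore costs at least $\sum_t\lambda_t$. Since $(\emptyset,B)$ is now invalid, some feasible solution vanishes on $B$. It costs at most $\rho\sum_t\lambda_t$. The algorithmic claim follows from Theorem 1(b). $\square$

For strict preferences, the order of this bound is best possible.

**Proposition 1.** *For every even $n\ge6$ there is an instance with strict preferences, unit demands and $n+2$ facilities on which $P$, together with all cascade inequalities, has integrality gap at least $n/6$.*

*Proof.* Take facilities $j,v_0,v_1,\dots,v_n$. One customer has first choice $j$ and pays $n/2$ if assigned elsewhere. There are $n^2/4$ customers with list $(v_0,j)$, and one with list $(v_t,j)$ for each $t\ge1$. Set $Q_j=1+n^2/4+n/2$, and give all other facilities capacity $|I|$. Opening $v_0$ costs $n/2$, opening any other $v_t$ costs one, and all remaining costs are zero. An open set containing $j$ is feasible exactly when it contains $v_0$ or at least $n/2$ other facilities $v_t$. The optimum is therefore $n/2$.

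Let $\varepsilon=2/n$. Set $\bar y_j=1$ and $\bar y_{v_t}=\varepsilon$ for all $t$. Assign the first customer to $j$. Every other customer sends $\varepsilon$ to their first choice and $1-\varepsilon$ to $j$. This point lies in $P$ and costs $3$.

Suppose that it violates (5). If some literal has value $1-\varepsilon$, then all others have value zero, and opening all facilities makes every literal vanish. Otherwise, fewer than $n/2$ literals have value $\varepsilon$ and the rest have value zero. Each literal of value $\varepsilon$ vanishes when one particular facility $v_t$ is closed and $j$ is open. Closing just these facilities is feasible and makes every literal vanish. In both cases, (5) is invalid. $\square$

To compare with the earlier inequalities, let $X_j$ be the set of binary points that satisfy all constraints of (1), except possibly the capacity constraints of facilities other than $j$. Inequalities (2)–(4) for facility $j$ are valid for $X_j$. The same holds for the lifted inequalities of Büsing, Leitner and Wrede (2025), since their derivation uses no other capacity.

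**Theorem 3.** *For every even $n\ge2$ there is an instance with strict preferences, unit demands, $2n+3$ facilities and $4n+1$ customers with the following properties. The relaxation $\bigcap_{j\in J}\operatorname{conv}(X_j)$ has integrality gap at least $2^{n/2-1}$. Adding one cascade inequality to $P$ gives integrality gap one.*

*Proof.* Take a facility $o$ and layers $\{a_t,b_t\}$ for $t=0,\dots,n$. For every $t\ge1$, every $u$ in layer $t-1$ and every $v$ in layer $t$, introduce a customer with list $(u,v,o)$. A further customer $i^*$ has list $(a_n,o)$. Set $Q_o=|I|$. The capacity of every other facility is one more than the number of customers who rank it first. Opening $a_0$ or $b_0$ costs one, and so does assigning $i^*$ to a facility other than $a_n$. All other costs are zero.

If layer $t-1$ is closed, any open facility in layer $t$ is overloaded. Inequality (6) with $W=\emptyset$ therefore gives
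$$y_{a_n}\le y_{a_0}+y_{b_0}.$$
The objective $y_{a_0}+y_{b_0}+1-x_{i^*a_n}$ is then at least one. Opening only $o$ attains this value.

Let $p_t=2^{-\lceil(n-t)/2\rceil}$. Then $p_n=1$, $p_{t-2}=p_t/2$ and $p_{t-1}\in\{p_t/2,p_t\}$. Consider a random open set that always contains $o$ and satisfies two conditions:

1. Each facility in layer $s$ is open with probability $p_s$.
2. A facility in layer $s-1$ and a facility in layer $s$ are both open with probability $p_s/2$.

Assign all customers according to their preferences. The two conditions determine the expected point $(\bar x,\bar y)$, and its cost is $2p_0=2^{1-n/2}$. It remains to find, for each $j$, such a distribution that respects the capacity of $j$.

Facility $o$ and the facilities of layer $0$ are never overloaded. Let $j$ be in layer $t\ge1$. It suffices to ensure that layer $t$ is open only when some facility in layer $t-1$ is open.

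Choose disjoint subsets $H,H',G$ of $[0,1]$ with measures $p_t/2$, $p_t/2$ and $p_{t-1}-p_t/2$. This is possible because
$$p_{s-1}+p_s/2\le1\qquad\text{for all }s\ge1.$$
For a uniformly random point of $[0,1]$, open both facilities of layer $t$ on $H\cup H'$. Open $a_{t-1}$ on $H\cup G$ and $b_{t-1}$ on $H'\cup G$.

If $t\ge2$, open both facilities of layer $t-2$ on the following set. If $p_{t-1}=p_t$, take $G$. If $p_{t-1}=p_t/2$, take half of $H$ together with half of $H'$. In either case the set has measure $p_{t-2}$ and meets each of $H\cup G$ and $H'\cup G$ in measure $p_{t-1}/2$.

For each remaining layer, use one set for both facilities, and choose these sets successively, moving away from layer $t$. The overlap required by condition 2 can always be arranged, since $p_s/2\le p_{s-1}$ and $p_{s-1}+p_s/2\le1$. The resulting distribution respects the capacity of $j$, so $(\bar x,\bar y)\in\operatorname{conv}(X_j)$. $\square$

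Opening all facilities is feasible in this instance. Preprocessing that closes facilities overloaded by their first-choice customers therefore has no effect.

## 5 Separation

Theorem 2 does not need exact separation. In this section, we show that exact separation is hard, and we determine which families can be enforced through a small extended formulation instead.

### 5.1 Complexity at extreme points

The next result strengthens Propositions 6, 8 and 9 of Büsing, Leitner and Wrede (2025) and answers their open question for these problems.

**Theorem 4.** *The following problems are strongly NP-complete, even if preferences are strict, all demands are one, and the given point $(\bar x,\bar y)$ is the unique optimal solution over $P$, and hence an extreme point.*

*(a) For any one of the families **IC**, **RemElem**, **RemAll**, **RemOBO** and **Cascade**, decide whether $(\bar x,\bar y)$ violates a member of the family.*

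*(b) Decide whether $(\bar x,\bar y)$ violates an inequality **ImplFac**.*

*(c) Given an implied-demand cover for a facility, decide whether some ordering of it yields a violated inequality **RemOBO**.*

*Under the same restrictions, it is NP-hard to distinguish points that violate an inequality **IC** from points that satisfy every valid cover-type inequality.*

The reductions are from *set cover*, *clique* and *feedback arc set*. They share a gadget that makes the point extreme. The proof is in the Appendix.

### 5.2 Extended formulations

An *extended formulation* of a polyhedron $R$ is a linear system whose solution set projects onto $R$. Its *size* is its number of inequalities. Hardness of separation does not rule out a small formulation that implies a family, because the formulation may also imply other inequalities.

**Theorem 5.** *For arbitrary preferences, there is a polytope $R$ with $X\subseteq R\subseteq P$ that satisfies all inequalities (2) and (3) and has an extended formulation of size polynomial in $|I|$, $|J|$ and $D=\sum_{i\in I}d_i$.*

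*Proof.* We use two known facts. First, threshold functions have monotone formulas of polynomial size (Ajtai et al., 1983). Second, the intersection of polytopes and the convex hull of their union have extended formulations of size at most the sum of the individual sizes, plus a constant per polytope (Balas, 1998).

Fix a facility $j$ with $Q_j<D$. Other facilities have no covers. For each customer $l$, define
$$
R_{jl}=\bigcap_{i\in I}\operatorname{conv}\Big(\bigcup_{a\ne j,\ b\in J}P\cap\{y_j=x_{la}=x_{ib}=1\}\Big).
$$
This polytope has a formulation of polynomial size. It contains every feasible solution with $y_j=1$ and $x_{lj}=0$.

Let $I'$ be an implied-demand cover for $j$. We claim that its inequalities (2) and (3) hold on $R_{jl}$ whenever $l\in\mathcal I(I',j)$. Choose $i\in I'$ with $l\in\mathcal I(i,j)$, and take a point of $P$ with $y_j=x_{la}=x_{ib}=1$ and $a\ne j$. By (1d), $a\in J^\le_{lj}$ and $b\in J^\le_{ij}$.

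We have $b\ne j$. This is clear if $l=i$. Otherwise $a\in J^<_{ij}$ and $y_a=1$, so (1d) gives $x_{ij}=0$. Since $y_b=1$, inequality (3) holds. If $i\in I_1$, then (2) holds because $x_{ij}=0$. If $i\in I_2$, then either $x_{ib}$ occurs on the right-hand side of (2), or $b\in J^<_{i'j}$ for some $i'\in I_1$ and hence $x_{i'j}=0$. This proves the claim.

Take a monotone formula of size polynomial in $D$ for the condition
$$\sum_{l\in I}d_l\xi_l\ge D-Q_j,\qquad\xi\in\{0,1\}^I .$$
Following Fiorini et al. (2021), replace each leaf $\xi_l$ by $R_{jl}$, each conjunction by an intersection, and each disjunction by the convex hull of a union. Call the result $R_j$. Induction over the subformulas gives two statements.

1. A feasible solution with $y_j=1$ lies in the polytope of every subformula that is true for $\xi_l=1-x_{lj}$.
2. The inequalities of $I'$ hold on the polytope of every subformula that is false when $\xi$ is the indicator vector of $I\setminus\mathcal I(I',j)$.

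The whole formula is true in the first situation, by (1c). It is false in the second, because $I'$ is an implied-demand cover. Inequalities (2) and (3) for $j$ also hold on $P\cap\{y_j=0\}$. Hence
$$R=P\cap\bigcap_{j:Q_j<D}\operatorname{conv}\big(R_j\cup(P\cap\{y_j=0\})\big)$$
has the required properties. $\square$

The theorem does not extend to **RemOBO**, even approximately. This lower bound uses no complexity assumption.

**Theorem 6.** *There are a constant $c>0$ and arbitrarily large systems (1b)–(1f), with strict preferences and unit demands, for which the following holds. Let $R\supseteq X$ be any polyhedron with an extended formulation of size at most $2^{N^c}$. Then there are costs in $\{0,1\}$ such that:*

1. *the optimal value of (1) is one;*
2. *adding to $P$ one inequality **RemOBO**, for a minimal implied-demand cover, gives the bound one;*
3. *the bound obtained from $R$ is less than $N^{-c}$.*

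The proof is in the Appendix. We may take $R$ from Theorem 5. It follows that a single inequality **RemOBO** can give a better bound than all inequalities (2) and (3) together, by a factor that is a fixed power of $N$.

## 6 Conclusion

Cascade inequalities are exactly the valid cover-type inequalities for the SSCFLPCP, so no further strengthening within this form is possible. For strict preferences, they reduce the worst-case integrality gap from exponential to linear in the number of facilities, and a sufficient set can be found in polynomial time. Exact separation remains hard at extreme points. For polynomially bounded demands, **RemOBO** is the only one of the five earlier families considered here that no small linear program implies.

Several questions remain. We have not tested the inequalities computationally, and the procedure in Theorem 2 is a natural starting point for such tests. Our lower bounds use general preference lists, so stronger guarantees may hold for closest assignments in the plane. Finally, lifting cascade inequalities would lead beyond the form (5) and might improve on the gap in Proposition 1.

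## Appendix

### Proof of Theorem 4

All three reductions use the following construction.

Let $k\ge2$ be an integer and $\varepsilon=1/(k+1)$. We are given a set $H_0$ of facilities, a set $I_0$ of *main customers*, and an integer $Q$. Each $i\in I_0$ has a list $L_i$ of facilities in $H_0$, with a prefix $L_i^+$ of length between $1$ and $k$. We require
$$
\sum_{i\in I_0}\big(1-\varepsilon|L_i^+|\big)\le Q.\tag{8}
$$
Add a set $H_1$ of $k+1$ new facilities and three more facilities $j$, $g$ and $o$. Put $H=H_0\cup H_1$. Set
$$\bar y_j=\bar y_g=1,\qquad\bar y_o=1-\varepsilon,\qquad\bar y_h=\varepsilon\quad(h\in H).$$
The customers, all of demand one, are as follows.

| Customers | Preference list | Non-zero values of $\bar x$ |
|---|---|---|
| each $i\in I_0$ | $L_i$, then $j$ | $\varepsilon$ at each facility of $L_i^+$, the rest at $j$ |
| one for each $h\in H$ | $(o,h)$ | $1-\varepsilon$ at $o$, $\varepsilon$ at $h$ |
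| one for each $h\in H_1$ | $(h,g)$ | $\varepsilon$ at $h$, $1-\varepsilon$ at $g$ |
| one customer | $(j)$ | $1$ at $j$ |
| one customer | $(g)$ | $1$ at $g$ |

Set $Q_j=Q+1$ and $Q_g=k+1$. All other capacities equal $|I|$.

**Lemma 1.** *There are non-negative integer costs of polynomial magnitude for which $(\bar x,\bar y)$ is the unique optimal solution over $P$.*

*Proof.* Constraints (1b) and (1e) are immediate. Given (1b), constraint (1d) reads $\sum_{b\in J^\le_{ia}}x_{ib}\ge y_a$, which holds in every row of the table. The capacity of $j$ is respected by (8). The capacity constraint of $g$ is tight, and all others follow from (1e). Thus $(\bar x,\bar y)\in P$.

Consider the following constraints, all tight at $(\bar x,\bar y)$:

- $x_{ia}\ge0$ wherever $\bar x_{ia}=0$;
- $x_{ia}\le y_a$ wherever $\bar x_{ia}=\bar y_a$;
- the capacity constraint of $g$.

Suppose that they are tight at some point of $P$. The last two customers give $y_j=y_g=1$. The customers with list $(o,h)$ give $y_h=1-y_o$ for all $h\in H$. The capacity constraint of $g$ then gives $y_h=\varepsilon$, and all assignment values follow. So the point is $(\bar x,\bar y)$.

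The sum of the slacks of these constraints is therefore minimised only at $(\bar x,\bar y)$. Its coefficients are integers of polynomial magnitude, non-negative for $y$ and at least $-2$ for $x$. Adding $2$ to every assignment cost changes the objective by a constant. $\square$

*Proof of Theorem 4.* Membership in NP is clear for the earlier families. For **Cascade**, it follows from Theorem 1(b). The three problems from which we reduce are NP-complete (Karp, 1972), and all numbers below are polynomially bounded.

(a) We adapt the set cover reduction from Theorem 1 of Büsing, Leitner and Wrede (2025). Let $\mathcal S$ be a family of subsets of $U$, and ask whether $k$ of them cover $U$. We may assume $2\le k\le|\mathcal S|$. By duplicating elements, we may also assume $|U|\ge k|\mathcal S|$.

Let $I_0=U\cup\mathcal S$, and introduce a facility $h_i$ for each $i\in I_0$. For $u\in U$, let $L_u=(h_u)$. For $s\in\mathcal S$, let $L_s$ consist of $h_s$ followed by all $h_u$ with $u\in s$. Put $L_i^+=(h_i)$ and $Q=|U|+k-1$. Condition (8) holds because
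$$(|U|+|\mathcal S|)\,\frac{k}{k+1}\le|U|.$$

Suppose that $k$ sets cover $U$. Their customers imply at least $k+|U|+1>Q_j$ customers at $j$. Their values $\bar x_{sj}$ sum to $k-k\varepsilon>k-1$, so **IC** is violated. By (1b), each of **RemElem**, **RemAll** and **RemOBO** implies the inequality **IC** of the same cover on $P$. They are therefore violated too.

Now suppose that no $k$ sets cover $U$, and let $(\bar x,\bar y)$ violate an inequality (5). We show that this inequality is invalid. All its literals have values in $\{0,\varepsilon,1-\varepsilon\}$. A literal of value zero vanishes in every solution that opens $j$ and $g$ and uses only assignments in the support of $\bar x$. Both solutions below have this property.

If some literal has value $1-\varepsilon$, then all others have value zero. Close only $o$. This solution is feasible. It sets all variables of value $\varepsilon$ to one and all variables of value $1-\varepsilon$ to zero. Hence every literal vanishes.

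Otherwise, at most $k$ literals have value $\varepsilon$. Those belonging to $y_o$ or to a customer with list $(o,h)$ vanish when $o$ is open. Each remaining one belongs to a variable $y_h$ or to a customer with first choice $h$, for some $h\in H$. Let $H^*$ be the set of these facilities, so that $|H^*|\le k$. Close $H^*$, and for every $h_s\in H^*$ with $s\in\mathcal S$, close all of $L_s$. Open everything else. Then every literal vanishes.

It remains to check the capacities. The load of $g$ is at most $k+1$. Facility $j$ serves its first-choice customer, the customers $s$ with $h_s\in H^*$, and at most $|U|$ element customers. Its load can exceed $Q_j=|U|+k$ only if $H^*$ consists of $k$ facilities $h_s$ and all element facilities are closed. These $k$ sets would then cover $U$. So the solution is feasible. This proves (a) and the last statement of the theorem.

(b) Given a graph $(V,E)$ and an integer $\kappa\ge3$, we ask for a clique on $\kappa$ vertices. Let $H_0$ consist of one facility $h_v$ for each vertex and a set $Z$ of $\kappa|E|$ further facilities. Put $I_0=E$ and $k=|Z|+\kappa$. For $e=uv$, let $L_e=L_e^+$ list $Z\cup\{h_u,h_v\}$. Set $Q=\binom\kappa2-1$. The left-hand side of (8) equals $|E|(\kappa-1)\varepsilon\le1$, so (8) holds.

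By the equivalence noted after (3), it suffices to consider ordinary covers. Only $j$ and $g$ can have any. A violated inequality (3) cannot have $y_j$, $y_g$, or both $y_o$ and some $y_h$ on its right-hand side.

For $g$, the cover must therefore consist of all $k+2$ customers whose listed preferences contain $g$. Its right-hand side is $(k+1)\varepsilon=1$, so it is not violated.

For $j$, the cover can contain only main customers and the first-choice customer of $j$. A violated inequality thus exists exactly when some set of at least $\binom\kappa2$ edges has $\nu$ endpoints with $(|Z|+\nu)\varepsilon<1$. This means $\nu\le\kappa$, which is possible exactly when the graph has a clique on $\kappa$ vertices.

(c) Given a loopless digraph $(V,E)$ with $E\ne\emptyset$ and an integer $\kappa\le|E|$, we ask for an ordering with at most $\kappa$ backward arcs. Add $|E|$ disjoint directed triangles and increase $\kappa$ by the same number. Afterwards, all in-degrees are at most $\kappa$, and $1\le\kappa\le|E|$.

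Let $H_0=\{h_0\}\cup\{h_e:e\in E\}$ and $I_0=V$. The prefix $L_v^+$ consists of $h_0$ and the facilities of the arcs entering $v$. The rest of $L_v$ consists of the facilities of the arcs leaving $v$. Put $k=\kappa+1$ and $Q=|V|-1$. Condition (8) holds because $|V|+|E|\ge k+1$.

The set $V$ is an implied-demand cover for $j$, since it also implies the first-choice customer of $j$. Consider the sum of the literals of (4) for an ordering of $V$, counting $1-\bar x_{i_1j}$ as $\varepsilon$ for each facility of $L^+_{i_1}$. Facility $h_0$ contributes $\varepsilon$ once. Facility $h_{(u,v)}$ contributes $\varepsilon$ exactly when $v$ precedes $u$. The sum is less than one exactly when there are at most $\kappa$ backward arcs. $\square$

### Proof of Theorem 6

For a non-negative function $f$ on $\{0,1\}^n$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $w$ such that $f$ is a non-negative combination of conjunctions, each fixing at most $w$ variables. We use two published results.

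**Factorisation** (Yannakakis, 1991; Braun et al., 2015). If $R$ has an extended formulation of size $\sigma$, then every matrix of slacks of valid inequalities for $R$ at points of $R$ has non-negative rank at most $\sigma+1$.

**Lifting** (Kothari et al., 2017, Theorem 1.7 of the arXiv version). There are constants $c_1,c_2>0$ and, for every $b$, a function $g:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $f\ge0$ has mean one and $b\ge c_2\log n$, then the matrix with entries $f(g(\alpha_1,\beta_1),\dots,g(\alpha_n,\beta_n))$ has non-negative rank at least
$$2^{c_1b(\deg_+(f+1/n)-8\deg f)}.$$

Let $m\ge40$ and $q=m^2$. We define an acyclic digraph with node set $V$. It has levels $0,\dots,q$, each consisting of $q$ *ports*. For $t\ge1$, every port of level $t$ is the root of its own binary tree, whose leaves are the $q$ ports of level $t-1$. The nodes of these trees that are not ports form *block* $t$. Every node has at most two children, and $|V|=O(m^6)$. Fix a port $r$ of level $q$.

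For $\zeta\in\{0,1\}^V$ with $\zeta_r=1$, let $s(\zeta)$ count the nodes of value one whose children all have value zero. We regard $s$ as a function of the variables other than $\zeta_r$. It has degree at most three, and $s\ge1$ by acyclicity.

**Lemma 2.** *If $10/m<\varepsilon\le1$, then $\deg_+(s-\varepsilon)>m/2$.*

*Proof.* Choosing one port in each level determines a directed path from level $q$ to level $0$. Choose paths $1,\dots,m+1$ with independent uniform ports, except that path $1$ starts at $r$. Each of the other paths contains any given node with probability at most $1/q$.

Let $\mu_k$ be the distribution of the indicator vector of the union of the first $k$ paths. For $1\le t\le q$, define $\nu_t$ from paths $1$ and $2$ as follows. After its port in level $t$, path $2$ goes to the port of path $1$ in level $t-1$ and then follows path $1$. In all these distributions, $s$ counts the distinct ports reached in level $0$. Hence
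$$\mathbb E_{\mu_2}s=2-1/q,\qquad\mathbb E_{\nu_t}s=1,\qquad\mathbb E_{\mu_{m+1}}s\le m+1.$$

Let $C$ be a conjunction on at most $m/2$ variables, and let $t$ be a block containing none of them. Split $C$, and every path, into the parts above and below this block. Let $U_k$ be the probability that the upper parts of the first $k$ paths satisfy the upper part of $C$. Define $D_k$ in the same way for the lower parts. By independence,
$$\Pr_{\mu_k}[C]=U_kD_k,\qquad\Pr_{\nu_t}[C]=U_2D_1.$$
Any $m-1$ uniformly random paths avoid all variables of $C$ with probability at least $1-(m-1)m/(2q)\ge1/2$. In particular, $U_{m+1}\ge U_2/2$.

Let $p$ be the probability that two lower parts both meet variables of $C$ and together satisfy its lower part. If one of them avoids these variables, the other must satisfy the lower part alone. Hence $D_2\le2D_1+p$.

The $m+1$ lower parts are independent and identically distributed. For each pair of them, consider the event that this pair behaves as in the definition of $p$ while all others avoid the variables of $C$. These events are disjoint, so $D_{m+1}\ge\binom{m+1}2p/2$. Combining the three estimates gives
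$$\Pr_{\mu_2}[C]\le2\Pr_{\nu_t}[C]+\frac8{m(m+1)}\Pr_{\mu_{m+1}}[C].$$
This holds for at least $q-m/2$ values of $t$. Summing over them and dividing by $q$, we obtain
$$
\Big(1-\frac1{2m}\Big)\Pr_{\mu_2}[C]\le\frac2q\sum_{t=1}^q\Pr_{\nu_t}[C]+\frac8{m(m+1)}\Pr_{\mu_{m+1}}[C].\tag{9}
$$
If $s-\varepsilon$ were a non-negative combination of such conjunctions, (9) would give
$$\Big(1-\frac1{2m}\Big)\Big(2-\frac1q-\varepsilon\Big)\le2(1-\varepsilon)+\frac8m .$$
This implies $\varepsilon\le9/m+1/m^2\le10/m$, a contradiction. $\square$

*Proof of Theorem 6.* Put $\varepsilon=20/m$. Add dummy variables so that $s$ has $n=m|V|$ arguments. Let $\theta\in(0,|V|]$ be the mean of $s-\varepsilon$, and let $f=(s-\varepsilon)/\theta$. Then $f+1/n$ is a positive multiple of $s-(\varepsilon-\theta/n)$, and $\varepsilon-\theta/n\ge19/m$. Lemma 2 gives $\deg_+(f+1/n)>m/2$.

Take $b=\lceil c_2\log n\rceil$. For labellings $\alpha,\beta:V\to\{0,1\}^b$, define $\zeta(\alpha,\beta)$ by $\zeta_r=1$ and $\zeta_v=g(\alpha_v,\beta_v)$ for $v\ne r$. Dummy variables only repeat rows and columns. By the lifting theorem, the matrix
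$$M(\alpha,\beta)=s(\zeta(\alpha,\beta))-\varepsilon$$
therefore has non-negative rank $2^{\Omega(m)}$.

We now build the instance. Its facilities are $j$, $h_0$, a facility $h_v$ for each $v\in V$, and a facility $(v,a)$ for each $v\in V$ and $a\in\{0,1\}^b$. One customer $i_0$ has list $(h_0,j)$. For every node $v$ and every labelling $\alpha$ of $v$ and its children, introduce a customer with the list
$$\text{the facilities }(u,\alpha_u)\text{ of the children }u,\quad\text{then }(v,\alpha_v),\quad\text{then }h_v,\quad\text{then }j .$$
Let $\Gamma$ be the number of customers that do not belong to $r$, including $i_0$. Replace every customer of $r$ by $\Gamma$ identical copies. All demands are one. Set $Q_j=|V|+\Gamma-1$, and give all other facilities capacity $|I|$. The number $N$ of variables is polynomial in $m$.

For a labelling $\alpha$ of $V$, let $i_v$ be a customer of $v$ that agrees with $\alpha$. Each customer implies only their own identical copies at $j$, themselves included. Thus $\{i_0\}\cup\{i_v:v\in V\}$ has implied demand $|V|+\Gamma=Q_j+1$, and it is a minimal implied-demand cover. Order it with $i_0$ first and with children before parents. By (1b), inequality (4) becomes $c_\alpha(x)\ge1$, where
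$$
c_\alpha(x)=\sum_{a\ne j}x_{i_0a}+\sum_{v\in V}\big(x_{i_v,(v,\alpha_v)}+x_{i_v,h_v}\big).
$$
We take $c_\alpha$ as the objective function. Opening only $j$ and all facilities $(r,a)$ is feasible and has cost one. This proves statements 1 and 2 for every $\alpha$.

For a labelling $\beta$, let $x^\beta$ be the assignment obtained by opening $j$, all facilities $(r,a)$, and those $(v,a)$ with $v\ne r$ and $g(a,\beta_v)=1$. No customer of $r$ goes to $j$. The load of $j$ is thus at most $\Gamma\le Q_j$, and the solution is feasible. Customer $i_v$ goes to $(v,\alpha_v)$ exactly when $v$ has value one in $\zeta(\alpha,\beta)$ and all its children have value zero. Consequently,
$$c_\alpha(x^\beta)-\varepsilon=M(\alpha,\beta).$$

If $c_\alpha\ge\varepsilon$ held on $R$ for every $\alpha$, then $M$ would be a slack matrix as in the factorisation theorem. Every extended formulation of $R$ would then have size $2^{\Omega(m)}$. Since $N$ is polynomial in $m$, we can choose $c>0$ such that, for all large $m$, this size exceeds $2^{N^c}$ and $20/m\le N^{-c}$. Hence, for the given $R$, some objective $c_\alpha$ takes a value below $N^{-c}$ on $R$. $\square$
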